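# The minimum signal for penalized least squares in sparse vector autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconcave penalized least squares recovers the support of a sparse vector autoregression (VAR) when the nonzero coefficients are large enough. We determine how large, up to constant factors. The model is a stationary Gaussian VAR(1) with $p\to\infty$ series, $N$ observations, and $k$-sparse rows of bounded norm. The innovations have bounded variances and a covariance bounded below. The stationary covariance is at most $\tau$ times the innovation covariance, where $\tau\ge32$ and $\tau k\log p\,\log(2k)=o(N)$. For local minimizers of SCAD or MCP on unstandardized regressors, the worst-case threshold is $\sqrt{\tau\log p/N}+k\tau/N$. Standardization lowers it to $\sqrt{\log p/N}+k\sqrt\tau/N$. Below this order, global minimization fails for every symmetric monotone penalty, however it is tuned. An exhaustive search based on a different fit succeeds at the optimal order $\sqrt{\log p/N}$. In particular, for fixed $\tau$ and coefficients of size $k^{-1/2}$, penalized least squares breaks down at $k\asymp N^{2/3}$, while the support is still recoverable.

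**MSC subject classifications:** Primary 62M10, 62J07; secondary 62C20.

**Keywords and phrases:** Vector autoregression, nonconcave penalty, support recovery, lower bound, feedback.

## 1. Introduction

Variable selection in high dimensions is usually carried out by adding a penalty to the residual sum of squares. For independent Gaussian observations this loses essentially nothing. Best subset search finds the support once the nonzero coefficients are of order $\sqrt{\log p/N}$, and no method improves this order in general [15]. Nonconcave penalties such as SCAD [6] and MCP [16] are tractable substitutes, and MCP attains the same order under eigenvalue conditions [16].

The same criteria are routinely applied to VAR models. Basu and Michailidis [1] analyzed the Lasso through the spectral density. Sufficient conditions for selection are given in [10] for the adaptive Lasso and in [7] for a thresholded linear program. Zhu [17] established the oracle property for nonconcave penalties. When the innovation covariance is the identity, Condition (C6) of [17] asks for a signal much larger than $\tau^2\sqrt{s/N}$. Here $s$ is the total number of nonzero coefficients and $\tau$ is the largest eigenvalue of the stationary covariance.

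These results do not show whether sparsity or dependence must enter the signal condition. Persistence can make estimation easier [13], and nonconcave penalties can repair failures of the Lasso with persistent regressors [3]. One might therefore expect the condition to be improvable to $\sqrt{\log p/N}$.

We show that it is not, and we find the limit. Consider the Gaussian VAR(1) class of Section 2, with row sparsity $k$ and dependence level $\tau\ge32$, and let $\tau k\log p\,\log(2k)=o(N)$. The thresholds for the smallest nonzero coefficient $d$ are as follows.

| Procedure | Threshold |
|---|---|
| SCAD or MCP on raw regressors, as in [17] (local minimizers) | $\sqrt{\tau\log p/N}+k\tau/N$ |
| SCAD or MCP on standardized regressors (local minimizers) | $\sqrt{\log p/N}+k\sqrt\tau/N$ |
| Best symmetric monotone penalty (global minimizers) | $\sqrt{\log p/N}+k\sqrt\tau/N$ |
| Best estimator of any kind | $\sqrt{\log p/N}$ |

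If $d$ exceeds a large multiple of the threshold, the suitably tuned procedure succeeds uniformly over the class. If $d$ is of smaller order, it fails with probability tending to one for some models in the class. For local minimizers, success means that one of them has the true support, as in [17].

The paper has three contributions.

(a) The main one is the lower bound. We construct a VAR with independent innovations in which every coefficient vector with the true support is beaten by another that fits better and has no larger penalty. This happens on one event for all symmetric monotone penalties, so data-driven tuning does not help.

(b) We prove matching oracle properties.

(c) We show that the additional terms are caused by the least squares criterion, by giving an estimator that avoids them.

The mechanism is feedback from the response into later values of a regressor. The resulting bias of least squares is classical [14]. The closest work is that of Mikusheva and Sølvsten [12], who show that with $k$ autocorrelated regressors the bias has order $k/N$. That order, for fixed $\tau$, is their finding. They study a given regression and do not consider selection. To our knowledge, the sharp dependence on $\tau$ and the thresholds for penalized least squares are new. The main obstacle in passing from a bias to a lower bound is that shrinkage of the active coefficients could cancel the bias. In our example, shrinkage reinforces it.

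Section 2 describes the model and the penalties. Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

## 2. Penalized least squares in vector autoregression

### 2.1. Model and notations

We observe $X_0,\dots,X_N\in\mathbb R^p$ from the stationary process
$$X_t=AX_{t-1}+\mathcal E_t,\qquad \mathcal E_t\overset{iid}{\sim}N(0,\Sigma_e),$$
where $A$ has spectral radius less than one. Let $\Gamma=\operatorname{cov}(X_t)$, so that $\Gamma=A\Gamma A^\top+\Sigma_e$. Let $\mathcal X$ have rows $X_0^\top,\dots,X_{N-1}^\top$. Each of the $p$ equations has the form
$$y=\mathcal X\beta+\varepsilon,$$
where $\beta^\top$ is a row of $A$. We suppress the equation index and write $\mathcal S=\operatorname{supp}(\beta)$. The *oracle estimator* $\widehat\beta^o$ is least squares restricted to $\mathcal S$.

We study the criteria
$$Q(b)=\frac1{2N}\|y-\mathcal Xb\|^2+\mathcal P(w_1|b_1|,\dots,w_p|b_p|).\tag{2.1}$$
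The weights are either *raw*, $w_l=1$, or *standardized*, $w_l=\widehat\sigma_l:=\|\mathcal X_l\|/\sqrt N$.

A penalty $\mathcal P:[0,\infty)^p\to[0,\infty]$ is *symmetric monotone* if it is permutation invariant, nondecreasing in each argument, and finite at zero. Examples are the Lasso, SCAD, MCP, bridge, SLOPE and $\ell_0$ penalties, and constraints on the model size.

Fix $\kappa\ge0$. A penalty is *$\kappa$-regular* if $\mathcal P(t)=\sum_lp_\lambda(t_l)$, where $p_\lambda$ is continuously differentiable on $[0,\infty)$ and
$$p_\lambda'(t)\ge\max\{0,\;p_\lambda'(0)-\kappa t\}.$$
For every $\lambda$, the Lasso qualifies with $\kappa=0$, SCAD with $\kappa=1/(a-1)$, and MCP with $\kappa=1/a$. The last two have $p_\lambda'(0)=\lambda$ and are constant on $[a\lambda,\infty)$. Their parameter $a>1$ is fixed throughout.

Write $g=g(b)=\mathcal X^\top(y-\mathcal Xb)/N$. For a $\kappa$-regular penalty, $b$ is a *stationary point* if
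$$g_l=w_lp_\lambda'(w_l|b_l|)\operatorname{sgn}(b_l)\ \text{ when }b_l\ne0,\qquad |g_l|\le w_lp_\lambda'(0)\ \text{ when }b_l=0.\tag{2.2}$$
Every local minimizer is a stationary point.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For an index set $T$, $\mathcal X_T$ contains the columns in $T$, $P_T$ projects onto their span, and $\Gamma^{(T)}$ is the principal submatrix. The letters $c,C$ denote positive absolute constants. Limits are taken as $N\to\infty$.

### 2.2. Measure of dependence

Let $\mathcal V=\mathcal V(p,k,\tau,d)$ be the class of models satisfying two conditions.

(C1) (Dependence) $\Sigma_e\succeq I$, the diagonal entries of $\Sigma_e$ are at most $4$, and $\Gamma\preceq\tau\Sigma_e$.

(C2) (Sparsity and signal) Each row of $A$ has at most $k$ nonzero entries and norm at most $2$. Every nonzero entry has absolute value at least $d$.

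Condition (C1) says that the past explains at most a fraction $1-1/\tau$ of the variance of any linear combination of $X_t$. This is the predictability measure of Box and Tiao [2]. For $A=\rho I$, the smallest admissible $\tau$ is $1/(1-\rho^2)$. In general, (2.5)–(2.6) of [17] show that it is at most $1/\omega$, where $\omega$ is the spectral ratio used there. Note also that $\Gamma\succeq I$ and $\Gamma_{ll}\le4\tau$.

All four parameters may depend on $N$. We assume throughout that
$$p\to\infty,\qquad1\le k\le p,\qquad\tau\ge32,\qquad kd^2\le4.$$
The last inequality is only a normalization, since (C2) permits at most $4/d^2$ nonzero entries in a row. Define
$$\delta_N=\sqrt{\frac{\log p}{N}}+\frac{k\sqrt\tau}{N}.$$

## 3. Theoretical properties

### 3.1. Deviation bounds

Selection depends on how much noise is fitted when regressors are added to a model.

**Proposition 1.** *Assume (C1). Let $T\subset T'$ and $x\ge1$ satisfy $\tau(|T'|+x)\le cN$. With probability at least $1-Ce^{-x}$,*
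$$\tfrac45\Gamma^{(T')}\preceq N^{-1}\mathcal X_{T'}^\top\mathcal X_{T'}\preceq\tfrac65\Gamma^{(T')},\tag{3.1}$$
$$\|(P_{T'}-P_T)\varepsilon\|\le C\Big\{\sqrt{|T'\setminus T|+x}+|T'|\sqrt{\tau/N}\Big\}.\tag{3.2}$$

See Appendix A.2 for the proof. If the design were independent of $\varepsilon$, only the first term in (3.2) would be needed. The second term involves the whole model, even when just one regressor is added.

### 3.2. Oracle property

**Theorem 1 (Upper bounds).** *There is an absolute constant $C_0$ such that, for large $N$, the following statements hold in all equations simultaneously with probability at least $1-C/p$, uniformly over $\mathcal V$.*

*(a) Suppose $\tau(k+\log p)=o(N)$. Then $\|\widehat\beta^o-\beta\|_\infty\le C_0\delta_N$. Use SCAD or MCP with $\lambda\ge C_0\delta_N$ for standardized weights, or with $\lambda\ge C_0\sqrt\tau\,\delta_N$ for raw weights. If $d\ge3a\lambda$, then $\widehat\beta^o$ has the signs of $\beta$ and is a strict local minimizer of (2.1).*

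*(b) Suppose $\tau k\log p=o(N)$. Let $\mathcal P(t)=\lambda^2\|t\|_0$ when $\|t\|_0\le k$, and $\mathcal P(t)=\infty$ otherwise. If $\lambda\ge C_0\delta_N$ and $d\ge3\lambda$, then $\widehat\beta^o$ has the signs of $\beta$ and is the unique global minimizer of (2.1).*

The proof is in Appendix B.1. For the estimator of [17], part (a) replaces the signal requirement $\tau^2\sqrt{s/N}$ by $\sqrt{\tau\log p/N}+k\tau/N$. We next show that this is as far as one can go.

### 3.3. Lower bounds

Put $\tau_0=\tau/8$, $\rho=(1-1/\tau_0)^{1/2}$ and $m=\lfloor k/4\rfloor$. Then $\rho^2\ge3/4$. Suppose $d\le1/2$. Both models below have $\Sigma_e=I$ and contain a white noise series $W_t$.

**Feedback model** ($m\ge1$). With $U_t\in\mathbb R^m$ and $\bar U_t=m^{-1/2}\mathbf 1^\top U_t$, let
$$\begin{aligned}
U_t&=\rho U_{t-1}+\eta_t,\\
Y_t&=\bar U_{t-1}+dW_{t-1}+\varepsilon_t,\\
F_t&=\rho F_{t-1}-Y_{t-1}+\rho^{-1}\bar U_{t-1}+\zeta_t.
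\end{aligned}\tag{3.3}$$
The remaining series are white noise. Thus $F$ responds to $Y$ but has no effect on it. Substitution gives
$$F_t=\rho^{-1}\bar U_{t-1}+\sum_{h\ge0}\rho^h(\zeta_{t-h}-\varepsilon_{t-1-h}-dW_{t-2-h}).\tag{3.4}$$

**Decoy model.** Let $Y_t=dW_{t-1}+\varepsilon_t$. The other $p-2$ series are independent AR(1) processes with coefficient $\rho$.

Both models belong to $\mathcal V$. Their transition matrices are triangular with diagonal entries $0$ or $\rho$, and (C2) holds because $m^{-1/2}\ge d$. In the feedback model, $\operatorname{var}(F_t)=(2+d^2+\rho^{-2})\tau_0\le4\tau_0$ and $\operatorname{var}(Y_t)\le2\tau_0$. Hence the covariance of $(\bar U_t,W_t,Y_t,F_t)$ has trace at most $8\tau_0$. The orthogonal directions are independent of these and have variance at most $\tau_0$. In the decoy model, $\Gamma\preceq\tau_0I$.

Set
$$\Delta=\max\Big\{\frac{m\tau_0}{N},\sqrt{\frac{\tau_0\log p}{N}}\Big\}.$$
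When $\tau\le N$, we have $\Delta\asymp\sqrt\tau\,\delta_N$. We use the feedback model when the first term is the larger, and the decoy model otherwise. In both cases we consider the equation for $Y$.

From now on, $U,W,F$ without a time index denote the corresponding columns of $\mathcal X$. For $v\in\mathbb R^N$, put
$$\pi_v=(U^\top U)^{-1}U^\top v,\qquad M=I-U(U^\top U)^{-1}U^\top.$$
In the feedback model let $V=F$. In the decoy model let $M=I$, and let $V$ be the AR(1) column with the largest inner product with $\varepsilon$. In either case $V$ is an inactive regressor.

**Proposition 2.** *Suppose $\tau(k\log k+\log p)=o(N)$ and $d\le1/2$. In the model just chosen,*
$$V^\top M\varepsilon/N\ge\{3/4-o_p(1)\}\Delta,\tag{3.5}$$
$$V^\top MW=o_p(N),\qquad W^\top MW/N\to_p1,\qquad W^\top M\varepsilon=O_p(\sqrt N).\tag{3.6}$$
*Also $\widehat\sigma_W\to_p1$ and $P(2\le\widehat\sigma_V^2\le\tau)\to1$. In the feedback model, $\Xi:=N\tau_0(U^\top U)^{-1}-I$ satisfies $\|\Xi\|=o_p(1)$, and*
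$$\|\pi_V-m^{-1/2}\mathbf 1\|_\infty+\sqrt\tau\,\|\pi_W\|_\infty+\|\pi_\varepsilon\|_\infty=o_p(m^{-1/2}).\tag{3.7}$$

The proof is in Appendix A.3. By (3.5), the inactive regressor has a large positive correlation with the residual. By (3.7), shrinking the coefficients of $U$ increases this correlation. Together these facts give the main result.

**Theorem 2 (Lower bounds).** *Suppose $\tau(k\log k+\log p)=o(N)$, and fix $\kappa$. In each case below there are models in $\mathcal V$ with $\Sigma_e=I$, an equation, and events of probability tending to one on which the conclusion holds.*

*(a) If $d=o(\delta_N)$, no vector with support $\mathcal S$ is a global minimizer of (2.1) for any symmetric monotone penalty, with either choice of weights. Nor is any such vector a stationary point for any $\kappa$-regular penalty with standardized weights.*

*(b) If $d=o(\sqrt\tau\,\delta_N)$, no vector with support $\mathcal S$ is a stationary point for any $\kappa$-regular penalty with raw weights.*

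The proof is in Appendix B.2. The events do not depend on the penalty, so the theorem covers tuning by cross-validation, by an information criterion, or with knowledge of the truth. Since $\Sigma_e=I$, it also covers the penalized conditional Gaussian likelihood with known innovation covariance. Some restriction such as $\kappa$-regularity is needed for local minimizers, because under the $\ell_0$ penalty every least squares fit on a subset is a local minimizer.

**Remark 1.** In (3.3), the active regressors $U$ and $W$ are independent of $\varepsilon$. The oracle estimator for the $Y$ equation is therefore exactly Gaussian and unbiased given these regressors. The failure comes from a variable that the oracle never uses. Moreover, the whole matrix has only $3m+3$ nonzero entries, so the terms involving $k$ cannot be avoided by assuming total sparsity of order $k$.

### 3.4. Selection without the least squares criterion

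We now remove the feedback term by passing through the data backwards in time. This device is borrowed from reverse experience replay [8]. It produces predictable weights, as do the debiasing methods of [4, 5].

Let $J=\lceil\log_2(2k)\rceil$. Take consecutive blocks of times $I_0,\dots,I_J\subset\{1,\dots,N\}$ with lengths
$$n_i=\big\lfloor N\{2^{-i}+(J+1)^{-1}\}/3\big\rfloor.$$
For an index set $T$, let $\widehat\Gamma_i$ and $\widehat\gamma_i$ be the averages of $X_{t-1,T}X_{t-1,T}^\top$ and $X_{t-1,T}\,y_t$ over $t\in I_i$. Let $b^{(J+1)}$ be least squares on $T$, and compute
$$b^{(i)}=b^{(i+1)}+\widehat\Gamma_0^{-1}\big(\widehat\gamma_i-\widehat\Gamma_ib^{(i+1)}\big),\qquad i=J,\dots,1.\tag{3.8}$$
Write $\widetilde\beta(T)=b^{(1)}$. Call a set $T$ with $|T|\le k$ *adequate* if
$$\|\widetilde\beta(T\cup T')_{T'\setminus T}\|\le\lambda\sqrt{|T'\setminus T|}\qquad\text{for all }|T'|\le k.$$
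Let $\widetilde{\mathcal S}$ be an adequate set of smallest size, or the empty set if none exists.

**Theorem 3 (Unrestricted threshold).** *(a) Suppose $\tau k\log p\,\log(2k)=o(N)$. There is an absolute constant $C_0$ such that, if $\lambda\ge C_0\sqrt{\log p/N}$ and $d\ge3\lambda$, then $\widetilde{\mathcal S}=\mathcal S$ in all equations with probability at least $1-C/p$. This holds for large $N$, uniformly over $\mathcal V$.*

*(b) If $d=o(\sqrt{\log p/N})$, the worst-case probability of recovering the support over $\mathcal V$ tends to zero for every estimator.*

The proof is in Appendix B.3. Part (b) is the usual Fano argument and is included for completeness.

Under (C2), a row with $k$ nonzero entries cannot have minimum signal of larger order than $k^{-1/2}$. Substituting this value into Theorems 1–3 gives limits on the sparsity.

**Corollary 1.** *Let $d=k^{-1/2}$ and $\tau k\log p\,\log(2k)=o(N)$. With success and failure as in Theorems 1–3:*

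- *raw SCAD and MCP succeed if $k\ll(N/\tau)^{2/3}$ and fail if $k\gg(N/\tau)^{2/3}$;*
- *some symmetric monotone penalty succeeds if $k\ll(N^2/\tau)^{1/3}$, and all of them fail if $k\gg(N^2/\tau)^{1/3}$;*
- *$\widetilde{\mathcal S}$ succeeds throughout.*

For example, take $\tau=32$, $p=N$ and $k=\lfloor N^{0.7}\rfloor$. Every nonzero coefficient is then at least of order $N^{0.15}$ standard errors from zero, yet no symmetric monotone penalty selects the true model.

## 4. Conclusion

In the range considered here, the signal condition for nonconcave penalized VAR estimation can be weakened to $\sqrt{\tau\log p/N}+k\tau/N$ and no further. Standardizing the regressors gains a factor $\sqrt\tau$. A different symmetric monotone penalty gains nothing more, and reaching $\sqrt{\log p/N}$ in general requires leaving the criteria (2.1).

Several questions remain. We have not identified the constants, or the thresholds when $k\tau$ exceeds $N$. Theorem 2 does not cover two-stage methods with freely chosen weights or thresholds. Finally, Theorems 1(b) and 3(a) use exhaustive search and a known bound $k$, and Theorem 1(a) does not say which algorithm finds the oracle local minimizer.

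## Appendix A: Proofs of the deviation bounds

### A.1. A useful lemma

Let $\varepsilon_t$ be a coordinate of $\mathcal E_t$, and let $a_t$ be a function of $X_{t-1},X_{t-2},\dots$. Since $\operatorname{var}(\varepsilon_t)\le4$, the exponential supermartingale gives
$$P\Big(\Big|\sum_ta_t\varepsilon_t\Big|>\sqrt{8vx},\ \sum_ta_t^2\le v\Big)\le2e^{-x}.\tag{A.1}$$
For $\xi\sim N(0,R)$, Lemma 1 of [11] gives
$$P\big(\big|\|\xi\|^2-\operatorname{tr}R\big|>2\|R\|_F\sqrt x+2\|R\|x\big)\le2e^{-x}.\tag{A.2}$$
The next lemma follows the covariance arguments of [1, 9].

**Lemma 1.** *Assume (C1). Let $z_t=HX_{t-1}\in\mathbb R^r$, where $H$ is deterministic and $H\Gamma H^\top=I$. Sum over $n$ consecutive times, and suppose $x\ge1$ and $\tau(r+x)\le cn$. With probability at least $1-Ce^{-x}$,*
$$\Big\|\frac1n\sum_tz_tz_t^\top-I\Big\|\le C\sqrt{\frac{\tau(r+x)}n}\le\frac15,\qquad\Big\|\sum_tz_t\varepsilon_t\Big\|\le C\sqrt{n(r+x)}.$$

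*Proof.* The matrix $\widetilde A=\Gamma^{-1/2}A\Gamma^{1/2}$ satisfies
$$\widetilde A\widetilde A^\top=I-\Gamma^{-1/2}\Sigma_e\Gamma^{-1/2}\preceq(1-1/\tau)I.$$
For a unit vector $u$, the series $u^\top z_t$ thus has variance one and lag-$h$ autocovariance at most $(1-1/\tau)^{|h|/2}$ in absolute value. Its $n\times n$ covariance matrix $R$ has $\|R\|\le4\tau$ and $\|R\|_F^2\le\|R\|\operatorname{tr}R\le4\tau n$.

Apply (A.2), with $x+r\log9$ in place of $x$, on a $1/4$-net of the sphere with at most $9^r$ points. This proves the first bound. On that event $\sum_t(u^\top z_t)^2\le2n$, so (A.1) on the same net proves the second. ∎

### A.2. Proof of Proposition 1

Orthonormalize the variables in $T'$ in the population inner product, starting with those in $T$. This gives a data matrix $(Z_1,Z_2)$ with rows as in Lemma 1, in which $Z_1$ has the same span as $\mathcal X_T$. Lemma 1 gives (3.1). By taking a Schur complement, it also gives $Z_2^\top(I-P_T)Z_2\succeq\frac45NI$. Hence
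$$\|(P_{T'}-P_T)\varepsilon\|\le\frac{C}{\sqrt N}\big\|Z_2^\top\varepsilon-Z_2^\top Z_1(Z_1^\top Z_1)^{-1}Z_1^\top\varepsilon\big\|.$$
Apply Lemma 1 to $Z_2$ and to $(Z_1,Z_2)$. With $r=|T'|$, the right side is at most
$$C\sqrt{|T'\setminus T|+x}+C\sqrt{\tau(r+x)/N}\,\sqrt{r+x}.$$
Since $x\sqrt{\tau/N}\le\sqrt x$, this proves (3.2). ∎

### A.3. Proof of Proposition 2

We treat separately the subsequences on which each model is used. Lemma 1 and a union bound give $\widehat\sigma_l^2/\Gamma_{ll}\to_p1$ uniformly in $l$. This proves the claims about $\widehat\sigma_W$ and $\widehat\sigma_V$. The vectors $W$ and $\varepsilon$ are standard normal and independent of each other and of $M$, which proves the last two claims in (3.6).

Let $\Upsilon=(\rho^{|s-t|})_{s,t\le N}$. Then $\operatorname{tr}\Upsilon=N$ and $\|\Upsilon\|\le4\tau_0$.

**Decoy model.** Given $\varepsilon$, its inner products with the $p-2$ AR(1) columns are independent $N(0,\tau_0\varepsilon^\top\Upsilon\varepsilon)$ variables. By (A.2), $\varepsilon^\top\Upsilon\varepsilon/N\to_p1$. Their maximum is therefore $\{1+o_p(1)\}\sqrt{2N\tau_0\log p}$, which proves (3.5). Since $W$ is independent of $V$, we have $V^\top W=O_p(\sqrt{N\tau})=o_p(N)$.

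**Feedback model.** Here $m^2\tau_0/N\ge\log p\to\infty$ and $m\tau/N\to0$, so $m\to\infty$. Put $G=F-\bar U$. By (3.4), $\operatorname{cov}(G_t,U_t)=0$ and $\operatorname{var}(G_t)\le4\tau_0$. Lemma 1 gives
$$\|\Xi\|=o_p(1),\qquad\|U^\top G\|=O_p\big(N\tau\sqrt{\tau m/N}\big).\tag{A.3}$$
Computing second moments gives
$$\|U^\top\varepsilon\|+\|U^\top W\|=O_p(\sqrt{N\tau m}).\tag{A.4}$$

*Step 1: Proof of (3.5).* The martingale sum $G^\top\varepsilon$ is $O_p(\sqrt{N\tau})=o_p(m\tau)$. Since $MF=MG$, (A.3) and (A.4) yield
$$F^\top M\varepsilon=-\frac{G^\top UU^\top\varepsilon}{N\tau_0}+o_p(m\tau).\tag{A.5}$$
Rotate the coordinates of $U_t$ so that the first is $\bar U_t$. Then
$$UU^\top=\bar U\bar U^\top+\tau_0\sum_{j=2}^m\xi_j\xi_j^\top,$$
where the $\xi_j$ are independent $N(0,\Upsilon)$ vectors, independent of $(G,\varepsilon)$. The bounds (A.3)–(A.4) for a single column show that $\bar U\bar U^\top$ contributes $O_p(\tau)$ to (A.5).

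For jointly Gaussian centered vectors,
$$\operatorname{var}(v_1^\top v_2)\le2\operatorname{tr}\{\operatorname{cov}(v_1)\operatorname{cov}(v_2)\}.\tag{A.6}$$
Indeed, if $v_i=B_i\xi$ with $\xi$ standard normal, the variance is at most $2\|B_1^\top B_2\|_F^2$. Given $(G,\varepsilon)$, the sum $N^{-1}\sum_{j\ge2}(G^\top\xi_j)(\xi_j^\top\varepsilon)$ therefore has mean $(m-1)G^\top\Upsilon\varepsilon/N$ and variance at most
$$2mN^{-2}(G^\top\Upsilon G)(\varepsilon^\top\Upsilon\varepsilon)=O_p(m\tau^2).$$

The $s$th entry of $G$ is $G_{s-1}$. By (3.4), $E(G_{s-1}\varepsilon_t)=-\rho^{s-t-2}$ for $s\ge t+2$, and it is zero otherwise. Since $\tau=o(N)$,
$$E(G^\top\Upsilon\varepsilon)=-\sum_{h=2}^{N-1}(N-h)\rho^{2h-2}=-\{1+o(1)\}N\rho^2\tau_0.$$
By (A.6), $\operatorname{var}(G^\top\Upsilon\varepsilon)\le CN\tau^3=o(N^2\tau^2)$. Combining these estimates,
$$F^\top M\varepsilon=\{1+o_p(1)\}\rho^2m\tau_0.$$
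This proves (3.5), because $\rho^2\ge3/4$.

*Step 2: The first claim in (3.6).* The terms $F_tW_t$ are martingale differences, so $F^\top W=O_p(\sqrt{N\tau})$. Also $E\|(I-M)W\|^2=m$. Thus
$$|F^\top MW|\le|F^\top W|+\|F\|\,\|(I-M)W\|=O_p(\sqrt{N\tau m})=o_p(N).$$

*Step 3: Proof of (3.7).* Note that $\pi_F-m^{-1/2}\mathbf 1=\pi_G$. By (A.3)–(A.4), each of $\pi_G$, $\sqrt\tau\,\pi_W$ and $\pi_\varepsilon$ has norm $O_p(\sqrt{\tau m/N})$.

Let $O$ be orthogonal with $O\mathbf 1=\mathbf 1$. Replacing $U_t$ by $OU_t$ preserves its joint law with $(G,W,\varepsilon)$. Hence each of the three vectors has a law invariant under all such $O$.

For any such vector $v$, the component along $\mathbf 1$ has entries at most $\|v\|/\sqrt m$ in absolute value. The other component has a uniform direction in $\mathbf 1^\perp$. Thus $\|v\|_\infty\le O_p(\sqrt{\log m/m})\|v\|$. The left side of (3.7) is therefore $O_p(\sqrt{\tau\log m/N})$, which is $o_p(m^{-1/2})$ because $\tau k\log k=o(N)$. ∎

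## Appendix B: Proofs of the main results

### B.1. Proof of Theorem 1

**Part (a).** Apply Proposition 1 with $x=3\log p$, in every equation, to the pairs $\mathcal S\setminus\{l\}\subset\mathcal S$ for $l\in\mathcal S$ and $\mathcal S\subset\mathcal S\cup\{l\}$ for $l\notin\mathcal S$. All the bounds hold with probability at least $1-C/p$. On this event $4/5\le\widehat\sigma_l^2\le5\tau$.

For $l\in\mathcal S$, partitioned regression and $\Gamma\succeq I$ give
$$|\widehat\beta^o_l-\beta_l|=\frac{\|(P_{\mathcal S}-P_{\mathcal S\setminus\{l\}})\varepsilon\|}{\|(I-P_{\mathcal S\setminus\{l\}})\mathcal X_l\|}\le C\delta_N.$$
For $l\notin\mathcal S$,
$$|g_l(\widehat\beta^o)|\le N^{-1}\|\mathcal X_l\|\,\|(P_{\mathcal S\cup\{l\}}-P_{\mathcal S})\varepsilon\|\le C\widehat\sigma_l\delta_N.$$

For large $C_0$ it follows that $|g_l(\widehat\beta^o)|<w_l\lambda$ off $\mathcal S$. On $\mathcal S$, the signs are correct and $w_l|\widehat\beta_l^o|\ge\sqrt{4/5}\,(d-\lambda)>a\lambda$. So the penalty is locally constant in the active coordinates, and for $b$ near $\widehat\beta^o$,
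$$Q(b)-Q(\widehat\beta^o)=\frac{\|\mathcal X(b-\widehat\beta^o)\|^2}{2N}+\sum_{l\notin\mathcal S}\big\{p_\lambda(w_l|b_l|)-g_l(\widehat\beta^o)b_l\big\}.$$
The sum is positive unless $b_{\mathcal S^c}=0$. In that case the first term is positive unless $b=\widehat\beta^o$.

**Part (b).** For $T\ne\mathcal S$ with $|T|\le k$, put $T'=T\cup\mathcal S$ and $h=|T\triangle\mathcal S|$. Apply Proposition 1 to $T\subset T'$ and to $\mathcal S\subset T'$, with $x=4h\log p$. There are at most $p^h$ such sets per equation, so the total failure probability is at most $Cp\sum_{h\ge1}p^{-3h}\le C/p$. For large $C_0$, on the remaining event,
$$\|(P_{T'}-P_T)\varepsilon\|^2+\|(P_{T'}-P_{\mathcal S})\varepsilon\|^2\le N\lambda^2h.$$

By (3.1), $\|(I-P_T)\mathcal X\beta\|^2\ge\frac45Nd^2|\mathcal S\setminus T|$. Using $\|v_1+v_2\|^2\ge\frac12\|v_1\|^2-\|v_2\|^2$, we obtain
$$\begin{aligned}
\|(I-P_T)y\|^2-\|(I-P_{\mathcal S})y\|^2&=\|(P_{T'}-P_T)y\|^2-\|(P_{T'}-P_{\mathcal S})\varepsilon\|^2\\
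&\ge\tfrac25Nd^2|\mathcal S\setminus T|-N\lambda^2h.
\end{aligned}$$
Hence every $b$ with support $T$ satisfies
$$2\{Q(b)-Q(\widehat\beta^o)\}\ge\lambda^2|T\setminus\mathcal S|+\big(\tfrac25d^2-3\lambda^2\big)|\mathcal S\setminus T|>0.$$
The bound in part (a) shows that $\widehat\beta^o$ has the correct signs. It is also the unique minimizer among vectors with support $\mathcal S$. ∎

### B.2. Proof of Theorem 2

The assumptions imply $d\to0$, so Proposition 2 applies. We index the coordinates of $b$ and $g=g(b)$ by $U,W,V$. All $o_p$ and $O_p$ terms below are free of $b$ and of the penalty. All inequalities hold on one event of probability tending to one.

Call $b$ *shrunken* if $\operatorname{supp}(b)=\mathcal S$ and $b_lg_l\ge0$ for every $l\in\mathcal S$. Let $\theta=\sqrt\tau$ in part (a) and $\theta=1$ in part (b). In both cases $\theta d=o(\Delta)$. We first prove that every shrunken $b$ satisfies
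$$g_V>0,\qquad\theta(|b_W|+|g_W|)\le o_p(1)\,g_V.\tag{B.1}$$

Write $r=y-\mathcal Xb$ and $u=m^{-1/2}\|g_U\|_1$. In the decoy model, set $u=0$ and omit all terms involving $U$. Splitting $r$ into $(I-M)r+Mr$ gives, for every $v\in\mathbb R^N$,
$$\frac{v^\top r}{N}=\pi_v^\top g_U+\frac{v^\top M\varepsilon}{N}+(d-b_W)\frac{v^\top MW}{N}.\tag{B.2}$$

**Step 1: Shrinkage cannot cancel the bias.** In the feedback model we claim that
$$\pi_V^\top g_U\ge\{1-o_p(1)\}u.\tag{B.3}$$
Since $b^\top g\ge0$, we have $\|\mathcal Xb\|\le\|y\|$. Hence $|b_W|\,\|MW\|\le\|y\|$, and so $|b_W|\le O_p(\sqrt\tau)$.

Regressing $r$ on $U$ gives
$$(I+\Xi)g_U=\tau_0(\gamma-b_U),\qquad\gamma:=m^{-1/2}\mathbf 1+(d-b_W)\pi_W+\pi_\varepsilon.\tag{B.4}$$
By (3.7), all entries of $\gamma$ lie between $\frac12m^{-1/2}$ and $2m^{-1/2}$. Multiply (B.4) by $g_U^\top$, and use $g_U^\top b_U\ge0$ and $\|\Xi\|\le1/2$. This gives
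$$\|g_U\|^2\le4\tau_0u.$$

If a coordinate $g_j$ of $g_U$ is negative, then $b_j<0$. In that case (B.4) implies $(\Xi g_U)_j\ge|g_j|+\frac12\tau_0m^{-1/2}$, and hence $(\Xi g_U)_j^2\ge2\tau_0m^{-1/2}|g_j|$. Summing over these coordinates,
$$m^{-1/2}\sum_{j:\,g_j<0}|g_j|\le\frac{\|\Xi\|^2\|g_U\|^2}{2\tau_0}\le2\|\Xi\|^2u.$$
Thus $m^{-1/2}\mathbf 1^\top g_U\ge(1-4\|\Xi\|^2)u$. Together with (3.7), this proves (B.3).

**Step 2: Proof of (B.1).** Take $v=W$ in (B.2):
$$g_W+b_W\frac{W^\top MW}{N}=\pi_W^\top g_U+\frac{W^\top M\varepsilon}{N}+d\,\frac{W^\top MW}{N}.$$
The two terms on the left do not have opposite signs. By (3.6) and (3.7),
$$|b_W|+|g_W|\le o_p(\tau^{-1/2})\,u+O_p(N^{-1/2})+Cd.$$
Since $p\to\infty$, we have $\sqrt{\tau/N}=o(\Delta)$. It follows that
$$\theta(|b_W|+|g_W|)\le o_p(1)(u+\Delta).\tag{B.5}$$

Now take $v=V$ in (B.2). By (3.6) and (B.5), the last term is at most $o_p(1)(u+\Delta)$ in absolute value. By (B.3) and (3.5), we conclude that $g_V\ge(u+\Delta)/2$. With (B.5), this proves (B.1).

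**Step 3: Global minimizers.** Let $\theta=\sqrt\tau$, and let $b$ have support $\mathcal S$. A vector with infinite penalty is not a minimizer. It therefore suffices to find a vector with smaller loss and no larger penalty.

If $b$ is not shrunken, then $b_lg_l<0$ for some $l$. Moving $b_l$ slightly towards zero gives such a vector.

If $b$ is shrunken, form $b'$ by setting the coefficient of $W$ to zero and giving $V$ the coefficient $t=|b_W|\widehat\sigma_W/\widehat\sigma_V$. Then $t\le|b_W|$ and $\widehat\sigma_Vt=\widehat\sigma_W|b_W|$. By symmetry and monotonicity, the penalty does not increase for either choice of weights. The loss changes by
$$b_Wg_W-tg_V+\frac{\|b_WW-tV\|^2}{2N}\le|b_W|\Big(|g_W|+2\widehat\sigma_W^2|b_W|-\frac{\widehat\sigma_W}{\widehat\sigma_V}g_V\Big).$$
This is negative by (B.1), since $\widehat\sigma_V\le\sqrt\tau$ and $\widehat\sigma_W\to_p1$.

**Step 4: Stationary points.** By (2.2), a stationary point with support $\mathcal S$ is shrunken. Moreover, (2.2) and $\kappa$-regularity give
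$$g_V\le w_Vp_\lambda'(0)\le w_V\Big(\frac{|g_W|}{w_W}+\kappa w_W|b_W|\Big).$$
We have $w_V\le\theta$, both for standardized weights in part (a) and for raw weights in part (b). Hence $g_V\le2(1+\kappa)\theta(|b_W|+|g_W|)$, which contradicts (B.1). ∎

### B.3. Proof of Theorem 3

**Part (a).** Fix $T\ne\mathcal S$ with $|T|\le2k$. Put $T'=T\cup\mathcal S$, $D=T\triangle\mathcal S$ and $x=4|D|\log p$. Run (3.8) on $T'$ and write $K_i=I-\widehat\Gamma_0^{-1}\widehat\Gamma_i$. Unrolling the recursion gives
$$\widetilde\beta(T')-\beta_{T'}=\sum_{i=1}^J\frac1{n_i}\sum_{t\in I_i}K_1\cdots K_{i-1}\widehat\Gamma_0^{-1}X_{t-1,T'}\,\varepsilon_t+K_1\cdots K_J\big(b^{(J+1)}-\beta_{T'}\big).\tag{B.6}$$
The coefficient of $\varepsilon_t$ in the first term depends only on observations before time $t$.

For large $N$, we have $n_i\ge\frac N4\max\{2^{-i},(J+1)^{-1}\}$. So Lemma 1 applies to every block and to the full sample. Let $B=(\Gamma^{(T')})^{1/2}$, so that $\|B^{-1}\|\le1$. With probability at least $1-CJe^{-x}$,
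$$\|B^{-1}\widehat\Gamma_iB^{-1}-I\|\le\tfrac15\quad(0\le i\le J),\qquad\|B(b^{(J+1)}-\beta_{T'})\|\le C\sqrt{(k+x)/N}.$$
On this event $\|BK_iB^{-1}\|\le\frac54\cdot\frac25=\frac12$. The last term of (B.6) thus has norm at most $C2^{-J}\sqrt{(k+x)/N}\le C\sqrt{x/N}$.

In the inner product of the first term with a fixed unit vector, the squared coefficients of the $\varepsilon_t$ sum to at most $C\sum_i4^{-i}/n_i\le C/N$. Apply (A.1) on a $1/2$-net of the unit sphere of $\mathbb R^D$. For large $C_0$, with probability at least $1-CJe^{-x}$,
$$\|\widetilde\beta(T\cup\mathcal S)_D-\beta_D\|\le\lambda\sqrt{|D|}.\tag{B.7}$$
A union bound makes (B.7) simultaneous over $T$ and over the equations, with failure probability at most $CJp\sum_{h\ge1}p^{-3h}\le C/p$.

Applied to supersets of $\mathcal S$, (B.7) shows that $\mathcal S$ is adequate. If $T\ne\mathcal S$ and $|T|\le|\mathcal S|$, then $1\le|D|\le2|\mathcal S\setminus T|$, and
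$$\|\widetilde\beta(T\cup\mathcal S)_{\mathcal S\setminus T}\|\ge(d-\sqrt2\lambda)\sqrt{|\mathcal S\setminus T|}>\lambda\sqrt{|\mathcal S\setminus T|}.$$
So $T$ is not adequate, and $\widetilde{\mathcal S}=\mathcal S$.

**Part (b).** The models with $\Sigma_e=I$ and $A=de_1e_l^\top$, $l=2,\dots,p$, belong to $\mathcal V$. Each has Kullback–Leibler divergence at most $(N+1)d^2/2$ from the model $A=0$. By Fano's inequality, the average probability of identifying $l$ is at most $\{(N+1)d^2/2+\log2\}/\log(p-1)$, which tends to zero. ∎
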